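# Hölder Error Bounds and Second-Order Necessary Optimality Conditions with Exact Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimization of a $C^2$ function subject to $G(x)\in C$, where $C$ is closed and convex. The second-order condition of He and Sun for this problem uses approximate multipliers, and the later general conditions with exact multipliers use a Lipschitz error bound. We show that a directional Hölder error bound suffices when $G$ is $C^3$ and $C$ is semialgebraic, provided that the second-order tangent set of $C$ is nonempty and the order of the bound exceeds a number less than one that depends only on $C$. When $C$ is a spectrahedron we find the exact thresholds, which are independent of all dimensions. An order above $2/3$ gives the second-order Abadie constraint qualification, above $3/4$ the existence of Lagrange multipliers, above $4/5$ the second-order condition with a supremum over them, and above $5/6$ a multiplier that satisfies the second-order inequality. Polynomial examples show that each statement fails at its threshold.

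**Key words:** *optimality conditions, constraint qualifications, Hölder error bounds, semidefinite programming*

**Mathematics Subject Classification:** *90C46, 90C22, 90C30*

## 1 Introduction

We prove second-order necessary optimality conditions with exact Lagrange multipliers for degenerate problems with a constraint $G(x)\in C$. The classical condition requires Robinson's constraint qualification (CQ) [3, Theorem 3.45]. He and Sun [7] introduced the weaker second-order Abadie CQ. For polyhedral $C$ they recovered the classical inequality [7, Theorem 2.5]. For general convex $C$ they obtained an upper limit taken over multipliers of perturbed gradients [7, Theorem 2.4].

Later work obtains exact multipliers from a Lipschitz error bound, also called metric subregularity. Gfrerer, Ye and Zhou [6] need this bound only in the critical direction considered, and Mohammadi, Mordukhovich and Sarabi [10] use it to characterize quadratic growth; see also [2, 11]. Constant rank assumptions offer another route [1]. To our knowledge, Hölder error bounds have not been shown to give such second-order conditions for nonpolyhedral $C$. In nonlinear programming, the orders $1/2$ and $2/3$ appear in the work of Yang and Meng [15] and Meng and Yang [9] on lower-order exact penalty functions.

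We start with an arbitrary closed convex set and record when the upper limit can be removed. Then, for $C^3$ constraints, we weaken the Lipschitz error bound to a Hölder one, first for semialgebraic sets (Theorem 2.3) and then, with sharp orders, for spectrahedra (Theorem 2.7). Our assumptions are stronger than the second-order Abadie CQ. Some strengthening is unavoidable: Example 3 satisfies all hypotheses of [7, Theorem 2.4], yet every Lagrange multiplier violates the second-order inequality.

## 2 Second-Order Necessary Conditions with Exact Multipliers

Let $f:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathbb R^m$ be $C^2$, and let $C\subset\mathbb R^m$ be closed and convex. The problem is

$$\min f(x)\quad\text{subject to}\quad G(x)\in C. \tag{2.1}$$

Put $K=G^{-1}(C)$, fix $x_0\in K$, and write $y_0=G(x_0)$ and $A=DG(x_0)$. As in [3], $T_S$, $N_S$ and $\sigma_S$ denote the contingent cone, the normal cone and the support function of a set $S$. The outer second-order tangent set is

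$$T_S^2(x,h)=\{w:\operatorname{dist}(x+t_jh+\tfrac12t_j^2w,S)=o(t_j^2)\text{ for some }t_j\downarrow0\}.$$

The linearized cone and the set of Lagrange multipliers are

$$L=\{u:Au\in T_C(y_0)\},\qquad \Lambda(x_0)=\{\lambda\in N_C(y_0):Df(x_0)+A^*\lambda=0\}.$$

A direction $h\in L$ is *critical* if $Df(x_0)h\le0$. A *spectrahedron* is a set $\{y:P(y)\succeq0\}$, where $P$ is an affine map into the symmetric matrices. Polyhedra, second-order cones, semidefinite cones and their finite products are spectrahedra. The letter $c$ denotes positive constants that may change from line to line.

Fix $h\in L$, and put $d=Ah$ and $b=D^2G(x_0)(h,h)$. Let $\mathcal T\subset T_C^2(y_0,d)$ be nonempty and convex. The set $T_C^2(y_0,d)$ is closed and stable under addition of $T_C(y_0)$ [3, (3.63)]. Thus we may assume that $\mathcal T$ is closed and $\mathcal T+T_C(y_0)=\mathcal T$, without changing $\sigma_{\mathcal T}$ on $N_C(y_0)$. Define

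$$W=\{w:Aw+b\in\mathcal T\},\qquad r(w)=\operatorname{dist}(Aw+b,\mathcal T),$$

$$\ell(w)=Df(x_0)w+D^2f(x_0)(h,h),$$

$$\Theta_h(\lambda)=D^2f(x_0)(h,h)+\langle\lambda,b\rangle-\sigma_{\mathcal T}(\lambda).$$

We use two facts from [7, Propositions 2.1 and 2.3]. First,

$$T_K^2(x_0,h)\subset\{w:Aw+b\in T_C^2(y_0,d)\}. \tag{2.2}$$

Second, $\ell\ge0$ on $T_K^2(x_0,h)$ if $x_0$ is locally optimal and $h$ is critical. The *second-order Abadie CQ* in the direction $h$ says that the two sets in (2.2) are equal and nonempty. For such $x_0$ and $h$ it therefore gives $\ell\ge0$ on $W$.

The next two statements belong to convex duality. The passage to the affine hull comes from facial reduction [4]; compare the amenable cones of [8] and the well-behaved semidefinite systems of [12].

**Lemma 2.1.** *Let $\Omega=\{w:P(w)\succeq0\}$ be a spectrahedron, let $\bar w\in\operatorname{ri}\Omega$, and put $\nu(w)=\max\{0,-\lambda_{\min}(P(w))\}$. There is $\mu>0$ such that*

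$$\frac{w+\theta\bar w}{1+\theta}\in\Omega\qquad\text{for all }w\in\operatorname{aff}\Omega,\text{ where }\theta=\nu(w)/\mu.$$

*Proof.* If $w\in\operatorname{aff}\Omega$, then $P(\bar w)\pm\varepsilon(P(w)-P(\bar w))\succeq0$ for small $\varepsilon>0$. Hence $\ker P(\bar w)\subset\ker P(w)$. Let $\mu$ be the least positive eigenvalue of $P(\bar w)$, or $1$ if $P(\bar w)=0$. Then $P(w)+\theta P(\bar w)\succeq0$. □

**Proposition 2.2.** *Suppose that $W\ne\emptyset$ and $\ell\ge0$ on $W$. Let $Z=W$; if $\mathcal T$ is a spectrahedron, one may instead take $Z=\operatorname{aff}W$.*

*(a) If $\operatorname{dist}(w_j,Z)\to0$ whenever $r(w_j)\to0$, then $\Lambda(x_0)\neq\emptyset$ and $\sup_{\lambda\in\Lambda(x_0)}\Theta_h(\lambda)\ge0$.*

*(b) If there is $c$ with $\operatorname{dist}(w,Z)\le c\,r(w)$ whenever $r(w)\le1$, then $\Theta_h(\lambda)\ge0$ for some $\lambda\in\Lambda(x_0)$.*

*Proof.* We first show that

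$$\ell(w)\ge-c\,\big(r(w)+\operatorname{dist}(w,Z)\big)\quad\text{for all }w. \tag{2.3}$$

This is clear for $Z=W$. In the other case write $\mathcal T=\{v:P(v)\succeq0\}$, and let $w'$ be the projection of $w$ onto $Z$. Apply Lemma 2.1 to the map $P(A\,\cdot+b)$, for which $\nu\le c\,r$. It gives $\ell(w')\ge-\theta\ell(\bar w)$ with $\theta\le c(r(w)+\|w-w'\|)$, and (2.3) follows.

The function $\vartheta(p)=\inf\{\ell(w):Aw+b+p\in\mathcal T\}$ is convex. Since $\sigma_{\mathcal T}=\infty$ outside $N_C(y_0)$, its conjugate equals $-\Theta_h$ on $\Lambda(x_0)$ and $\infty$ elsewhere. Let $\bar\vartheta$ be its lower semicontinuous hull. A point admissible for $\vartheta(p)$ has $r(w)\le\|p\|$. So in case (a), (2.3) yields $0\le\bar\vartheta(0)<\infty$. Hence $\bar\vartheta$ is proper, and by [13, Theorem 12.2],

$$\sup_{\lambda\in\Lambda(x_0)}\Theta_h(\lambda)=\vartheta^{**}(0)=\bar\vartheta(0)\ge0 .$$

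In case (b) we also have $\bar\vartheta(p)\ge-c\|p\|$ near $0$. If $\bar\vartheta(0)>0$, we are done. Otherwise $\bar\vartheta$ has a subgradient $\lambda$ at $0$ [13, Theorem 23.3], and $\Theta_h(\lambda)=0$. □

**Remark.** Under the second-order Abadie CQ, condition (a) removes the upper limit from [7, Theorem 2.4]. If $C$ is polyhedral and $\mathcal T=T_C^2(y_0,d)$, then (b) holds by Hoffman's lemma, and we recover [7, Theorem 2.5].

We now derive (a) and (b) from error bounds. From here on $G$ is $C^3$ and $\mathcal T=T_C^2(y_0,d)$. An *error bound of order $\gamma\in(0,1]$ holds at $x_0$ in the direction $h$* if, for some $\kappa,\eta>0$,

$$\operatorname{dist}(x_0+tu,K)\le\kappa\operatorname{dist}(G(x_0+tu),C)^\gamma\quad\text{whenever }0\le t\le\eta,\ \|u-h\|\le\eta. \tag{2.4}$$

A local error bound of order $\gamma$ implies (2.4) in every direction. For $\gamma=1$, (2.4) is the assumption of [6].

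Put $x(t,w)=x_0+th+\frac12t^2w$. When $t(1+\|w\|)$ is sufficiently small, (2.4) applies at $x(t,w)$, and Taylor's formula gives

$$\|G(x(t,w))-y_0-td-\tfrac12t^2(Aw+b)\|\le c\,t^3(1+\|w\|). \tag{2.5}$$

We shall use successive corrections of Lyusternik–Graves type. Let $a>0$, $0\le\beta\le1$, $0<s\le s^*$ and $s_j=2^{-j}s$. Suppose that a finite or infinite sequence satisfies $\|u_{j+1}-u_j\|\le c\,s_j^a(1+\|u_j\|)^\beta$. Then $1+\|u_{j+1}\|\le(1+cs_j^a)(1+\|u_j\|)$. Consequently

$$1+\|u_j\|\le c'(1+\|u_0\|),\qquad\sum_j\|u_{j+1}-u_j\|\le c's^a(1+\|u_0\|)^\beta, \tag{2.6}$$

where $c'$ depends only on $a$, $c$ and $s^*$.

**Theorem 2.3.** *For every closed convex semialgebraic set $C$ there is a number $\gamma_C<1$, depending only on $C$, with the following property. Let $G$ be $C^3$, let $x_0$ be locally optimal for (2.1), and let $h$ be critical with $T_C^2(y_0,d)\neq\emptyset$. If an error bound of order $\gamma>\gamma_C$ holds at $x_0$ in the direction $h$, then the second-order Abadie CQ holds in that direction, and $\Theta_h(\lambda)\ge0$ for some $\lambda\in\Lambda(x_0)$.*

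*Proof.* We recall a standard fact; see [5] for this circle of results. Let $\phi(p,\rho)\ge0$ be semialgebraic, with $\rho\geq1$. There is an integer $N$ such that, for each parameter $p$, either $\phi(p,\rho)$ stays bounded as $\rho\to\infty$, or

$$\rho^{1/N}<\phi(p,\rho)<\rho^N\quad\text{for all large }\rho.$$

Indeed, the graph of $\phi(p,\cdot)$ satisfies a nontrivial polynomial equation whose degree is bounded independently of $p$. In the unbounded case $\phi(p,\rho)\sim c\rho^e$ with $e>0$. Two monomials of the equation must have the same growth, so $e$ is a ratio of positive integers not exceeding that bound.

*Step 1: choice of $\gamma_C$.* Put $C_t=\{v:y_0+td+\frac12t^2v\in C\}$. The function $t\mapsto\operatorname{dist}(v,C_t)$ is semialgebraic and so has a limit as $t\downarrow0$. This limit is $\operatorname{dist}(v,\mathcal T)$ [14, Exercise 4.8]. The functions $\operatorname{dist}(\cdot,C_t)$ are convex and $1$-Lipschitz. Hence $\mathcal T$ is convex and the convergence is uniform on bounded sets.

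Let $1/\phi_1(\rho)$ be the supremum of those $\tau\in(0,1]$ for which

$$|\operatorname{dist}(v,C_t)-\operatorname{dist}(v,\mathcal T)|\le1/\rho\quad\text{whenever }0<t\le\tau,\ \|v\|\le\rho.$$

For an affine subspace $E\subset\mathbb R^m$ meeting $\mathcal T$, put

$$\phi_2(\rho)=\sup\left\{\frac{\operatorname{dist}(v,\mathcal T\cap E)}{\operatorname{dist}(v,\mathcal T)}:v\in E,\ \|v\|\le\rho,\ \frac1\rho\le\operatorname{dist}(v,\mathcal T)\le1\right\},$$

with $\sup\emptyset=0$. Describe $E$ by a point and an $m\times m$ matrix. By the Tarski–Seidenberg theorem, both functions are semialgebraic jointly in $\rho$ and the parameters $y_0,d,E$. Choose $N\ge3$ that serves for both, and set

$$\gamma_C=1-\frac1{2N(2N+1)},\qquad\varepsilon=(2N+1)(1-\gamma)<\frac1{2N}.$$

*Step 2: halving the residual.* Let $c_0=2(1+\|A\|)$. Suppose that $\rho$ is large, $t=\rho^{-N}$ and $\|u\|\le\rho/c_0$. Then $\|Au+b\|\le\rho$ and $t(1+\|u\|)\le2\rho^{-2}$. Since $\phi_1(\rho)<\rho^N$, (2.5) gives

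$$\big|2t^{-2}\operatorname{dist}(G(x(t,u)),C)-r(u)\big|\le2/\rho. \tag{2.7}$$

Put $s^*=1+r(0)$, and let $0<s\le s^*$ and $r(w)\le s$. Take $\rho=c_1(1+\|w\|)/s$ and $t=\rho^{-N}$, where $c_1\ge4$ is a large constant independent of $w$ and $s$. Then

$$\rho\ge c_1/s^*,\qquad\|w\|\le s^*\rho/c_1,\qquad2/\rho\le s/2.$$

By (2.7), $\operatorname{dist}(G(x(t,w)),C)\le t^2s$. The error bound supplies $w'$ with $x(t,w')\in K$ and

$$\|w'-w\|\le2\kappa t^{2\gamma-2}s^\gamma\le2\kappa s\rho^\varepsilon=2\kappa c_1^\varepsilon s^{1-\varepsilon}(1+\|w\|)^\varepsilon. \tag{2.8}$$

In particular, $\|w'\|\le s^*\rho/c_1+2\kappa s^*\rho^{1/2}\le\rho/c_0$ if $c_1$ is large enough. Applying (2.7) at $w'$, we obtain $r(w')\le s/2$.

*Step 3: conclusion.* If $w\in W$, letting $s\downarrow0$ in (2.8) shows that $w\in T_K^2(x_0,h)$. Iterating Step 2 and using (2.6) produces a sequence converging to a point of $W$. Starting from $w=0$ and $s=s^*$, we find $W\ne\emptyset$, so the second-order Abadie CQ holds. Starting from $s=r(w)$, we find

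$$\operatorname{dist}(w,W)\le c\,r(w)^{1-\varepsilon}(1+\|w\|)^\varepsilon\quad\text{whenever }r(w)\le1.$$

Take $E=b+A\mathbb R^n$. Since $W+\ker A=W$, the quantities $\operatorname{dist}(w,W)$ and $\operatorname{dist}(Aw+b,\mathcal T\cap E)$ are bounded by constant multiples of each other. Also, each $v\in E$ equals $Aw+b$ for some $w$ with $\|w\|\le c(1+\|v\|)$. Hence $\phi_2(\rho)=O(\rho^{2\varepsilon})$.

As $2\varepsilon<1/N$, the nondecreasing function $\phi_2$ is bounded. Therefore $\operatorname{dist}(w,W)\le c\,r(w)$ whenever $r(w)\le1$, and Proposition 2.2(b) applies. □

We next determine the exact orders when $C$ is a spectrahedron, which we assume up to and including Corollary 2.8. The first step is the usual Schur complement reduction; compare [3, Section 3.4.4].

**Lemma 2.4.** *There are a semidefinite cone $\mathcal S_+$ and an analytic matrix-valued map $\Xi$, defined near $y_0$, such that $\Xi(y_0)=0$ and, for $y$ near $y_0$,*

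$$y\in C\iff\Xi(y)\in\mathcal S_+,\qquad\operatorname{dist}(y,C)\le c\operatorname{dist}(\Xi(y),\mathcal S_+).$$

*Proof.* Write $C=\{y:P(y)\succeq0\}$. Append to $P$ a zero diagonal entry and the diagonal entries $\pm g_i(y)$, where the affine equations $g_i=0$ define $\operatorname{aff}C$. With $\nu$ as in Lemma 2.1, we then have $\operatorname{dist}(y,\operatorname{aff}C)\le c\,\nu(y)$. Applying that lemma to the projection of $y$ onto $\operatorname{aff}C$ gives $\operatorname{dist}(y,C)\le c\,\nu(y)$ near $y_0$.

Choose an orthonormal basis in which $P(y_0)=\operatorname{diag}(P_0,0)$ with $P_0\succ0$, and put $\Xi=P_{22}-P_{21}P_{11}^{-1}P_{12}$. Near $y_0$, $P(y)+\operatorname{diag}(0,X)\succeq0$ if and only if $\Xi(y)+X\succeq0$. This proves the equivalence and shows that $\nu(y)\le\operatorname{dist}(\Xi(y),\mathcal S_+)$. □

Put

$$F=\Xi\circ G,\qquad B=DF(x_0),\qquad q=D^2F(x_0)(h,h),\qquad T=T_{\mathcal S_+}(Bh).$$

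The bound (2.4) holds with $F,\mathcal S_+$ in place of $G,C$. The expansion (2.5) holds with $F,0,Bh,Bw+q$ in place of $G,y_0,d,Aw+b$.

Since $\Xi$ has a Lipschitz error bound, the chain rule [6, Proposition 5] applies to it. Note that $T^2_{\mathcal S_+}(0,Bh)=T$, and write $\Phi(v)=D\Xi(y_0)v+D^2\Xi(y_0)(d,d)$. The chain rule states that

$$T_C(y_0)=D\Xi(y_0)^{-1}\mathcal S_+,\qquad\mathcal T=\Phi^{-1}(T),\qquad\operatorname{dist}(v,\mathcal T)\le c\operatorname{dist}(\Phi(v),T).$$

Thus $T_C(y_0)$ and $\mathcal T$ are nonempty spectrahedra. As $\Phi(Aw+b)=Bw+q$, we get

$$L=B^{-1}\mathcal S_+,\qquad W=\{w:Bw+q\in T\},\qquad c^{-1}r(w)\le\operatorname{dist}(Bw+q,T)\le c\,r(w). \tag{2.9}$$

Two elementary estimates will be needed. First, let $\mathcal K$ be $\mathcal S_+$ or one of its tangent cones, and let $Y\in\mathcal K$. Then there is $c$ such that

$$\operatorname{dist}(Y+X,\mathcal K)\le\operatorname{dist}(X,T_{\mathcal K}(Y))+c\|X\|^2\quad\text{for all }X. \tag{2.10}$$

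To see this for $\mathcal S_+$, write $Y=\operatorname{diag}(Y_0,0)$ with $Y_0\succ0$. The tangent cone is $\{X:X_{22}\succeq0\}$. For small $X$ in it, the Schur complement shows that $Y+X+c\|X\|^2\operatorname{diag}(0,I)\succeq0$. For $X$ bounded away from $0$, use $\operatorname{dist}(Y+X,\mathcal K)\le\|X\|$. A general $X$ is handled by projecting it onto the tangent cone. Finally, each tangent cone of $\mathcal S_+$ is isometric to the product of a semidefinite cone and a linear space.

Second, if $\mathcal K$ is a closed convex cone and $V=B^{-1}\mathcal K$ is a linear subspace, then

$$\operatorname{dist}(v,V)\le c\operatorname{dist}(Bv,\mathcal K)\quad\text{for all }v. \tag{2.11}$$

Indeed, both distances are positively homogeneous and invariant under addition of $V$, and the second is positive on the unit sphere of $V^\perp$.

**Proposition 2.5.** *Let (2.4) hold with $\gamma>3/4$. Then every point of $L$ sufficiently near $h$ belongs to $T_K(x_0)$, and there is $z\in L$ with*

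$$B^{-1}T_{\mathcal S_+}(Bz)=\operatorname{span}L.$$

*Proof.* Reducing $\eta$, assume that the error bound for $F$ and the estimate $\|F(x_0+tu)-tBu\|\le c_1t^2$ hold for $0\le t\le\eta$ and $\|u-h\|\le2\eta$.

Let $t>0$ be small, $\|u-h\|\le\eta$ and $\operatorname{dist}(Bu,\mathcal S_+)\le2c_1t$. Then $\operatorname{dist}(F(x_0+tu),\mathcal S_+)\le3c_1t^2$. So there is $u'$ with

$$x_0+tu'\in K,\qquad\|u'-u\|\le c\,t^{2\gamma-1}.$$

For $u\in L$, letting $t\downarrow0$ proves the first assertion. In general, feasibility of $x_0+tu'$ gives $\operatorname{dist}(Bu',\mathcal S_+)\le c_1t$, so the step can be repeated with $t/2$. If initially $\|u-h\|\le\eta/2$ and $t$ is small, the iterates stay within $\eta$ of $h$ and converge to a point of $L$. Therefore

$$\operatorname{dist}(u,L)\le c\operatorname{dist}(Bu,\mathcal S_+)^{2\gamma-1}$$

whenever $\|u-h\|\le\eta/2$ and the right side is small.

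Choose $z\in\operatorname{ri}L$ with $\|z-h\|<\eta/2$, and let $Bv\in T_{\mathcal S_+}(Bz)$. By (2.10), $\operatorname{dist}(B(z+sv),\mathcal S_+)=O(s^2)$ as $s\downarrow0$. Hence

$$s\operatorname{dist}(v,\operatorname{span}L)\le\operatorname{dist}(z+sv,L)=O(s^{4\gamma-2})=o(s),$$

and $v\in\operatorname{span}L$. Conversely, if $v\in\operatorname{span}L$, then $z+sv\in L$ for small $s>0$, so $Bv\in T_{\mathcal S_+}(Bz)$. □

The second-order analogue has to allow unbounded points. Put

$$e(t,u)=\operatorname{dist}\big(tBh+\tfrac12t^2(Bu+q),\mathcal S_+\big).$$

**Proposition 2.6.** *Let (2.4) hold with $\gamma>2/3$. Then $T_K^2(x_0,h)\ne\emptyset$. Moreover, if $2/\gamma<a\le3$ and the points $u_t$ satisfy $\|u_t\|=O(t^{a-3})$ and $e(t,u_t)=O(t^a)$ as $t\downarrow0$, then*

$$\operatorname{dist}(u_t,T_K^2(x_0,h))=O(t^{a\gamma-2}).$$

*Proof.* We claim that if $x(t,u)\in K$ and $t(1+\|u\|)$ is sufficiently small, then

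$$\operatorname{dist}(u,T_K^2(x_0,h))\le c\,t^{3\gamma-2}(1+\|u\|)^\gamma. \tag{2.12}$$

By (2.5), $e(t,u)\le c\,t^3(1+\|u\|)$. Since $Bh\succeq0$, the identity

$$\tfrac t2Bh+\tfrac{t^2}8(Bu+q)=\tfrac14\big[tBh+\tfrac{t^2}2(Bu+q)\big]+\tfrac t4Bh$$

gives $e(t/2,u)\le e(t,u)/4$. Apply (2.5) and the error bound at $x(t/2,u)$. We obtain $u'$ with

$$x(t/2,u')\in K,\qquad\|u'-u\|\le c\,t^{3\gamma-2}(1+\|u\|)^\gamma.$$

Repeat this with $t_j=2^{-j}t$. By (2.6), the iterates satisfy $t_j(1+\|u_j\|)\le c't(1+\|u\|)$, so every step is permitted. They converge, and their limit lies in $T_K^2(x_0,h)$ because $x(t_j,u_j)\in K$. Now (2.12) follows from (2.6).

Since $\operatorname{dist}(F(x_0+th),\mathcal S_+)=O(t^2)$, there are feasible points $x(t,u)$ with $\|u\|=O(t^{2\gamma-2})$. For these, $t(1+\|u\|)\to0$. So (2.12) shows that $T_K^2(x_0,h)$ is nonempty.

Finally, let $u_t$ be as stated. Then $t(1+\|u_t\|)\to0$ and $\operatorname{dist}(F(x(t,u_t)),\mathcal S_+)=O(t^a)$. Hence $x(t,u_t')\in K$ for some $u'_t$ with $\|u_t'-u_t\|=O(t^{a\gamma-2})$. In particular $\|u_t'\|=O(t^{a-3})$, and the right side of (2.12) at $u_t'$ is $O(t^{a\gamma-2})$. □

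**Theorem 2.7.** *Let $C$ be a spectrahedron, let $G$ be $C^3$, let $x_0$ be locally optimal for (2.1), and let $h$ be critical. Suppose that an error bound of order $\gamma$ holds at $x_0$ in the direction $h$.*

*(a) If $\gamma>2/3$, the second-order Abadie CQ holds in the direction $h$.*

*(b) If $\gamma>3/4$, then $\Lambda(x_0)\ne\emptyset$.*

*(c) If $\gamma>4/5$, then*

$$\sup_{\lambda\in\Lambda(x_0)}\Big\{D^2f(x_0)(h,h)+\langle\lambda,D^2G(x_0)(h,h)\rangle-\sigma_{T_C^2(y_0,d)}(\lambda)\Big\}\ge0 .$$

*(d) If $\gamma>5/6$, the expression in braces is nonnegative for some $\lambda\in\Lambda(x_0)$.*

*Each assertion can fail when $\gamma$ equals the stated threshold, even for polynomial $f$ and $G$.*

*Proof.* (a) Let $w\in W$. By (2.10),

$$e(t,w)=t\operatorname{dist}\big(Bh+\tfrac t2(Bw+q),\mathcal S_+\big)=O(t^3).$$

Proposition 2.6 with $a=3$ shows that $w$ lies in the closed set $T_K^2(x_0,h)$. That set is nonempty, so (2.2) completes the proof. In particular, $W\neq\emptyset$ and $\ell\ge0$ on $W$. Write $H=\operatorname{aff}W$.

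(b) By Proposition 2.5 and local optimality, $Df(x_0)(h+sv)\ge0$ for $v\in L$ and small $s>0$. As $Df(x_0)h\le0$, we get $Df(x_0)\ge0$ on $L$. Let $z$ be as in that proposition, and put $\mathcal K_z=T_{\mathcal S_+}(Bz)$. Since $\mathcal S_+\subset\mathcal K_z$, (2.11) gives

$$\operatorname{dist}(u,\operatorname{span}L)\le c\operatorname{dist}(Bu,\mathcal K_z)\le c\operatorname{dist}(Au,T_C(y_0)). \tag{2.13}$$

Now apply Proposition 2.2(b) in the direction $0$, where $\mathcal T=T_C(y_0)$, $W=L$ and $\ell=Df(x_0)$.

(c) Put $V_0=\operatorname{span}L$. Since $T+\mathcal S_+=T$, we have $W+L=W$, and hence $H+V_0=H$. We first show that

$$Bw+q\in\mathcal K_z\ \Longrightarrow\ w\in H. \tag{2.14}$$

Take $u_t=w+t^{-1/2}z$. Using $Bh\succeq0$ and then (2.10), we find

$$e(t,u_t)\le\tfrac12t^{3/2}\operatorname{dist}\big(Bz+t^{1/2}(Bw+q),\mathcal S_+\big)=O(t^{5/2}).$$

Because $\gamma>4/5$, Proposition 2.6 applies with $a=5/2$. Thus

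$$\operatorname{dist}(w,H)=\operatorname{dist}(u_t,H)\le\operatorname{dist}(u_t,W)\to0,$$

which proves (2.14).

Now let $r(w_j)\to0$. The cone $\mathcal K_z$ contains $\mathcal S_+$ and $BV_0$, so it contains $T=\operatorname{cl}(\mathcal S_+-\mathbb R_+Bh)$. By (2.9), $\operatorname{dist}(Bw_j+q,\mathcal K_z)\to0$. This remains true for the projections $w_j'$ of $w_j$ onto $V_0^\perp$. These projections are bounded by the first inequality in (2.13), and all their cluster points lie in $H$ by (2.14). Therefore $\operatorname{dist}(w_j,H)=\operatorname{dist}(w_j',H)\to0$, and Proposition 2.2(a) applies.

(d) Choose $\bar w\in\operatorname{ri}W$, and put $\bar Y=B\bar w+q$ and $V=H-\bar w$. Clearly $BV\subset T_T(\bar Y)$. Conversely, let $Bv\in T_T(\bar Y)$ and take $u_t=\bar w+t^{1/2}v$.

Applying (2.10) to $T$ at $\bar Y$ gives $\operatorname{dist}(Bu_t+q,T)=O(t)$. Applying it to $\mathcal S_+$ at $Bh$ then gives $e(t,u_t)=O(t^3)$. By Proposition 2.6,

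$$t^{1/2}\operatorname{dist}(v,V)\le\operatorname{dist}(u_t,W)=O(t^{3\gamma-2}).$$

Since $3\gamma-2>1/2$, we have $v\in V$. Thus $V=B^{-1}T_T(\bar Y)$. By (2.11), the inclusion $T-\bar Y\subset T_T(\bar Y)$ and (2.9),

$$\operatorname{dist}(w,H)\le c\operatorname{dist}(B(w-\bar w),T_T(\bar Y))\le c\operatorname{dist}(Bw+q,T)\le c\,r(w).$$

Proposition 2.2(b) applies.

The last assertion is proved in Examples 1–4 below. □

The sufficiency half of the next statement is known [2, 3]. The new half is necessity without a Lipschitz error bound.

**Corollary 2.8.** *Let $C$ be a spectrahedron, let $G$ be $C^3$, and let $x_0\in K$. Suppose that an error bound of order greater than $4/5$ holds at $x_0$ in each nonzero critical direction. Then the following are equivalent:*

*(i) there is $\varepsilon>0$ with $f(x)\ge f(x_0)+\varepsilon\|x-x_0\|^2$ for all $x\in K$ near $x_0$;*

*(ii) for each nonzero critical $h$ there is $\lambda\in\Lambda(x_0)$ with $\Theta_h(\lambda)>0$.*

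*Proof.* If (i) holds, apply Theorem 2.7(c) to $f-\varepsilon\|\cdot-x_0\|^2$.

Suppose that (ii) holds and (i) fails. Then there are $x_j\in K$ with $0<t_j=\|x_j-x_0\|\to0$ and $f(x_j)\le f(x_0)+o(t_j^2)$, such that $(x_j-x_0)/t_j$ converges to a nonzero critical direction $h$. Take $\lambda$ from (ii). Its existence forces $Df(x_0)h=0$.

Write $x_j=x(t_j,w_j)$, so that $t_jw_j\to0$. Taylor expansion gives $\limsup\ell(w_j)\le0$ and $e(t_j,w_j)=o(t_j^2)$. Since $\mathcal S_+-t_jBh\subset T$, (2.9) gives $r(w_j)\to0$. This contradicts the inequality $\ell(w_j)\ge\Theta_h(\lambda)-\|\lambda\|r(w_j)$. □

We turn to sharpness. In the examples $s,x,y,u$ are scalar variables, the reference point is the origin, and $h$ is the unit vector of the $s$-axis. We abbreviate

$$[\alpha,\beta,\delta]=\begin{pmatrix}\alpha&\beta\\\beta&\delta\end{pmatrix}.$$

The set $C$ is a product of half-lines and $2\times2$ semidefinite cones, and $G(0)=0$. Thus $\mathcal T$ is a cone and $\sigma_{\mathcal T}\ge0$. The multipliers of the first and second matrix constraints are written $-Y$ and $-Z$, with $Y,Z\succeq0$.

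To check error bounds, take a point near the origin at which the distance from $G$ to $C$ is $\rho>0$. Each block becomes semidefinite after adding $\rho I$. Put $S=s+2\rho$, $X=x+\rho$ and $U=u+2\rho$. Whenever $[s,x,u]\succeq0$ is a constraint, we have

$$[S,X,U]=[s,x,u]+\rho I+\rho[1,1,1]\succeq0.$$

We also use $\sqrt{\alpha^2+\delta}\le\alpha+\min\{\sqrt\delta,\delta/\alpha\}$ for $\alpha>0$ and $\delta\ge0$. Below, $X\geq0$ always, and $X=0$ forces $y=0$.

**Example 1 (order $2/3$).** Minimize $-y$ subject to

$$s\ge0,\qquad0\le y\le s^2,\qquad sy\le0.$$

The feasible set is $\{s\ge0,\ y=0\}$. If $s\le\rho^{1/3}$, then $y\le\rho^{2/3}+\rho$. Otherwise $y\le\rho/s\le\rho^{2/3}$. As $s,y\ge-\rho$, an error bound of order $2/3$ holds. However, $T_K^2(0,h)=\mathbb R\times\{0\}$ and $W=\mathbb R\times[0,2]$. So (a) fails.

**Example 2 (order $3/4$).** Minimize $y+u+s^2$ subject to

$$[x,y,x^2]\succeq0,\qquad[s,x,u]\succeq0.$$

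Feasible points satisfy $|y|\le x^{3/2}\le(su)^{3/4}\le\frac34u+\frac14s^3$, so the origin is locally optimal. At a point with residual $\rho$ we have $y^2\le X^3+2\rho X$. Hence

$$|y|-X^{3/2}\le c\min\{(\rho X)^{1/2},\rho X^{-1/2}\}\le c\rho^{3/4}.$$

Passing to $(S,X,U)$ and truncating $y$ gives a feasible point within $c\rho^{3/4}$.

Stationarity in $s$ gives $Z_{11}=0$, and thus $Z_{12}=0$. Stationarity in $x$ then gives $Y_{11}=0$, and thus $Y_{12}=0$. But stationarity in $y$ requires $2Y_{12}=1$. So $\Lambda(0)=\emptyset$, and (b) fails.

**Example 3 (orders $4/5$ and $6/7$).** For $p\in\{2,3\}$, minimize $f=2y+3u+s^2$ subject to

$$[x,y,sx]\succeq0,\qquad[s,x,u]\succeq0,\qquad-s^p\le y\le s^p.$$

Feasible points satisfy $2|y|\le2x\sqrt s\le2s\sqrt u\le\frac12s^2+2u$. Therefore $f\ge u+\frac12s^2$. Since $x^2+y^2\le u$ at feasible points near the origin, quadratic growth holds.

At a point with residual $\rho$,

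$$|y|\le X\sqrt S+c\rho S^{-1/2},\qquad|y|\le S^p+c\rho.$$

It follows that

$$|y|-\min\{X\sqrt S,S^p\}\le c\rho+c\min\{S^p,\rho S^{-1/2}\}\le c\rho^{2p/(2p+1)}.$$

Truncating $y$ gives an error bound of order $2p/(2p+1)$.

Let $p=2$, so that the order is $4/5$. By Theorem 2.7(a) and (b), the second-order Abadie CQ holds and $\Lambda(0)\neq\emptyset$. Thus all hypotheses of [7, Theorem 2.4] are met. As in Example 2, every multiplier has $Y_{12}=0$. The multipliers $\mu_1,\mu_2\ge0$ of $s^2+y\ge0$ and $s^2-y\ge0$ then satisfy $\mu_1-\mu_2=2$. Hence

$$\Theta_h(\lambda)\le2-2(\mu_1+\mu_2)\le-2\quad\text{for all }\lambda\in\Lambda(0).$$

So (c) and Corollary 2.8 fail at the order $4/5$, and the upper limit in [7, Theorem 2.4] cannot simply be deleted.

Let $p=3$, so that the order is $6/7>5/6$ and Theorem 2.7(d) applies. The points $(s,x,y,u)=(t,\frac12t^{5/2},t^3,t^4)$ approach the origin in the direction $h$, with residual $O(t^{7/2})$. Their distance from $K$ is at least $t^3/4$ for small $t$, because feasibility requires $|y|\le x\sqrt s$. Thus metric subregularity fails in the direction $h$, and the conditions of [3, 6, 10] cited in the introduction do not apply.

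**Example 4 (order $5/6$).** Minimize $y+s^3$ subject to

$$[x,y,sx]\succeq0,\qquad[s^2,x,s^3]\succeq0,\qquad s\ge0.$$

The feasible set is given by $s\ge0$, $0\le x\le s^{5/2}$ and $|y|\le x\sqrt s$. So the origin is optimal. At a point with residual $\rho$,

$$x^2\le(S^2+c\rho)(S^3+c\rho),\qquad y^2\le X(SX+c\rho).$$

If $S^3\le\rho$, then $X$ and $|y|$ are at most $c\rho^{5/6}$. If $S^3>\rho$, then

$$X\le S^{5/2}+c\rho S^{-1/2},\qquad|y|\le X\sqrt S+c\rho S^{-1/2},\qquad\rho S^{-1/2}\le\rho^{5/6}.$$

Truncating first $X$ and then $y$ gives an error bound of order $5/6$.

Every multiplier satisfies $2Y_{12}=1$ and $Y_{11}+2Z_{12}=0$. Hence $Y_{11}>0$, $Z_{12}\neq0$ and $Z_{11}>0$. It follows that $\Theta_h(\lambda)\le-2Z_{11}<0$ for every $\lambda\in\Lambda(0)$, and (d) fails.

We close by showing that neither restriction on the data in Theorem 2.3 can be dropped.

First, let $C$ be the epigraph of

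$$\varphi(y)=\int_0^{|y|}\frac{d\tau}{\log(2+1/\tau)},$$

and minimize $y$ subject to $(y,0)\in C$. The function $\varphi$ is convex and Lipschitz, with $\varphi'(0)=0$, and $K=\{0\}$. An error bound of every order below one holds, but $\Lambda(0)=\emptyset$. So the theorem does not extend to all closed convex sets. Taking instead $\varphi(y)=|y|^p$ with rational $p>1$ gives the order $1/p$ and no multiplier. Hence $\gamma_C$ cannot be chosen independently of $C$.

Second, for $0<\alpha<1$, minimize $y+|s|^{2+\alpha/2}$ subject to $[s^2,y,|s|^{2+\alpha}]\succeq0$. The data are $C^2$, and the origin is optimal. At a point with residual $\rho$, we have $y^2\le4\rho^{1+2/(2+\alpha)}$ if $|s|^{2+\alpha}\le\rho$, and $|y|\le|s|^{2+\alpha/2}+3\rho|s|^{-\alpha/2}$ otherwise. This gives an error bound of order $(4+\alpha)/(4+2\alpha)$, which tends to $1$ as $\alpha\downarrow0$. Every multiplier has $2Y_{12}=1$, so $\Theta_h(\lambda)\le-2Y_{11}<0$. Thus, for constraints that are only $C^2$, no fixed order below one guarantees a multiplier satisfying the second-order inequality.
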